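# Strong backward stability and a fast randomized algorithm for Hamiltonian and other structured eigenproblems

Claude

*Autonomous unpublished manuscript*

An eigensolver for Hamiltonian matrices is strongly backward stable when its output belongs to a single nearby Hamiltonian matrix. We achieve this, with no assumption on the spectrum, by a randomized algorithm that uses polylogarithmic precision and nearly the time of one matrix multiplication. The result extends to every class of matrices defined by a bounded number of signed-permutation symmetries, and to Hermitian, symmetric, even and palindromic pencils. It rests on a regularization theorem. In any class defined by unitary symmetries, each $n$-by-$n$ matrix of norm at most one lies within $\delta$ of a diagonalizable member of the class whose eigenvector condition number and reciprocal gap between distinct eigenvalues are $\mathrm{O}(n^9/\delta)$. The exponent of $\delta$ cannot be improved uniformly in $n$. We apply the algorithm to the Hamiltonian Schur form, in the semidefinite case arising in linear-quadratic control, and to the criss-cross method for pseudospectra.

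*Keywords:* Hamiltonian matrix; strong backward stability; pseudospectrum; structured perturbation; discriminant; sign characteristic; criss-cross method.

## 1. Introduction

A real or complex matrix $H$ of even order is *Hamiltonian* if $JH$ is Hermitian, where
$$J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
Many robust stability computations reduce to locating the imaginary eigenvalues of such matrices. Examples are the methods of Byers (1988) for the distance to instability, of Boyd & Balakrishnan (1990) for the $\mathbf H_\infty$ norm, and of Burke *et al.* (2003) for the pseudospectral abscissa. In the last of these, the criss-cross method, imaginary eigenvalues locate the points where a line meets the boundary of a pseudospectrum. They coalesce as the iteration converges, so the method steers its eigensolver towards the inputs on which rounding matters most.

Ordinary backward stability is a weak guarantee here, since an arbitrarily small perturbation can move every eigenvalue off the imaginary axis. One wants *strong* backward stability (Bunch, 1987): the whole computed spectrum should be that of one nearby Hamiltonian matrix. Burke *et al.* (2003, Section 6) describe the practical difficulties. Mengi (2006) analyses the backward error of their method, assuming a structure-preserving backward stable solver (see also Benner & Mitchell, 2019).

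The search for a strongly backward stable method of cubic cost goes back to Paige & Van Loan (1981). The algorithm of Van Loan (1984) preserves the symmetry of the spectrum but can lose half the digits, and that of Byers (1986) needs an off-diagonal block of rank one. The method of Benner *et al.* (1998) is backward stable and pairs the eigenvalues correctly, but its analysis does not produce a Hamiltonian backward error. The method of Chu *et al.* (2007) is designed for spectra away from the imaginary axis. Benner *et al.* (2005) survey the problem. Eigenvalues alone can also be found from the exact characteristic polynomial (Kaltofen & Villard, 2005), using integers whose length grows with the order $n$ at least linearly. To our knowledge, no algorithm of nearly cubic cost has been proved to give a strongly backward stable eigendecomposition of every Hamiltonian matrix.

Much more is known without structure. Davies (2007) conjectured, and Banks *et al.* (2021) proved, that every complex matrix is close to one with well-conditioned eigenvectors. Banks *et al.* (2023) showed that a small random perturbation 'shatters' the pseudospectrum, and so diagonalized general matrices in nearly matrix multiplication time. There are regularization results for real matrices (Banks *et al.*, 2020; Jain *et al.*, 2021) and for general and definite pencils (Demmel *et al.*, 2024, 2025). Colbrook (2026a,b) treats deterministic regularization and logarithmic precision for general matrices. The perturbations in these results do not preserve Hamiltonian structure.

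In this paper we prove a shattering theorem for all symmetry classes at once, including those that force multiple eigenvalues. We deduce that one call to an unstructured solver, at polynomially smaller tolerance, gives strong backward stability. Specifically, for a Hamiltonian matrix $H$ with $\|H\|\leqslant1$, we compute with high probability an invertible $V$ and a diagonal $\Lambda$ such that
$$(H+E)(I+F)V=(I+F)V\Lambda,\qquad E\text{ Hamiltonian},\qquad \|E\|,\|F\|\leqslant\delta .$$
The cost is that of matrix multiplication times a power of $\log(n/\delta)$.

The strategy of perturbing before solving comes from Banks *et al.* (2023). The link between conditioning and distance to a multiple eigenvalue is classical (Wilkinson, 1972; Demmel, 1988), and structured eigenvalue condition numbers are compared with unstructured ones by Karow *et al.* (2006). Our proof rests on the observation that, away from the zeros of a discriminant, the structured gradient of an eigenvalue is a Lipschitz function *of the eigenvalue itself*. This one inequality controls both eigenvectors and gaps, and needs no estimates for singular values of random matrices.

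Our results concern worst-case complexity. The algorithm uses extra precision, its inner solver does not preserve structure, and we report no numerical experiments.

## 2. Symmetry classes

Throughout, $n\geqslant2$, and $\|\cdot\|$ and $\|\cdot\|_F$ denote the 2-norm and the Frobenius norm.

DEFINITION 2.1 (symmetry class) A *symmetry* of $\mathbf C^{n\times n}$ is a map $\phi$ sending $X$ to one of
$$UXU^*,\qquad UX^TU^*,\qquad U\bar XU^*,\qquad UX^*U^*,$$
for a fixed unitary $U$. A *symmetry class* is the solution set of a family of equations of the form $\phi(X)=X$ or $\phi(X)=-X$. It is *explicit* if it is given by a bounded number of equations in which each $U$ is a signed permutation matrix.

The Hamiltonian matrices are given by $JX^*J^*=-X$, together with $\bar X=X$ in the real case. Other explicit classes include the real, quaternion, skew-Hamiltonian, complex symmetric, complex skew-symmetric, pseudo-Hermitian and persymmetric matrices, and their intersections. The non-Hermitian classes of Bernard & LeClair (2002) are all symmetry classes.

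Fix a symmetry class $\mathcal S$. It is a real vector space, and we denote its complex span by $\mathcal T$. Symmetries commute with adjoints and powers. Hence $\mathcal S$ and $\mathcal T$ are closed under adjoints, and for $X\in\mathcal S$ and any odd polynomial $f$,
$$f(X)\in\mathcal T,\qquad\text{with } f(X)\in\mathcal S\text{ if $f$ has real coefficients.}\tag{2.1}$$

We call a list $E_1,\ldots,E_N\in\mathcal S$, with $N\leqslant2n^2$, a *frame* if
$$\|Y\|_F^2\leqslant\sum_{k=1}^N|\operatorname{tr}(E_k^*Y)|^2\qquad\text{for all }Y\in\mathcal T.\tag{2.2}$$

LEMMA 2.2 (frames) Any real basis of $\mathcal S$ that is orthogonal for the inner product $\operatorname{Re}\operatorname{tr}(X^*Y)$ and satisfies $\|E_k\|_F\geqslant1$ is a frame.

*Proof.* If all the defining symmetries are complex-linear, then $\mathcal T=\mathcal S$, and Parseval's identity gives (2.2). Otherwise some defining symmetry $\phi$ is conjugate-linear. For $X,Y\in\mathcal S$ we then have
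$$\operatorname{tr}(X^*Y)=\operatorname{tr}(\phi(X)^*\phi(Y))=\overline{\operatorname{tr}(X^*Y)}.$$
So the $E_k$ form a complex orthogonal basis of $\mathcal T$, and Parseval's identity applies again. □

For an explicit class, each defining equation identifies pairs among the $2n^2$ real coordinates of $X$, up to sign. Each linked set of coordinates is either forced to vanish or has one free parameter. In $\mathrm O(n^2)$ operations we can therefore list a basis whose members have coordinates $0,\pm1$ and disjoint supports. We call it the *standard frame*.

Some classes force coincidences: for example, no eigenvalue of a real skew-Hamiltonian matrix is simple. We need a discriminant that detects only unforced coincidences. Define
$$\Omega(X)=\{0\}\cup\{\pm\mu:\mu\text{ an eigenvalue of }X\},\qquad\chi(z,X)=\det(zI-X).$$
The polynomial $z\chi(z,X)\chi(z,-X)$ on $\mathbf C\times\mathcal T$ is homogeneous, and monic in $z$. Its irreducible factors, suitably normalized, share these properties. Let $g(z,X)$ be the product of the distinct factors, and let $r\leqslant2n+1$ be its degree. For every $X\in\mathcal T$, the set of roots of $g(\cdot,X)$ is $\Omega(X)$.

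List these roots by multiplicity as $\mu_1,\ldots,\mu_r$, and put
$$\Psi(w,X)=\prod_{a\neq b}(w-\mu_a+\mu_b).$$
By the theorem on symmetric functions, $\Psi$ is a polynomial on $\mathbf C\times\mathcal T$. It is monic in $w$, and has total degree $r(r-1)\leqslant6n^2$. Since $g$ has no repeated factor, its discriminant $\pm\Psi(0,\cdot)$ is not identically zero. We call $X\in\mathcal T$ *generic* if $\Psi(0,X)\neq0$, that is, if $g(\cdot,X)$ has simple roots.

LEMMA 2.3 (generic matrices) Every generic $X\in\mathcal T$ is diagonalizable. If some member of $\mathcal T$ has $n$ distinct eigenvalues, then so does $X$. If some member is invertible, then so is $X$.

*Proof.* For $Y\in\mathcal T$, substitute $Y$ for $z$ in $g(z,Y)$. The result is a matrix depending polynomially on $Y$, and it vanishes when $Y$ is Hermitian. Since $\mathcal T$ is closed under adjoints, it has a basis of Hermitian matrices. In the corresponding coordinates our polynomial vanishes at all real points, and hence everywhere. Thus $X$ is annihilated by a polynomial with simple roots, and is diagonalizable.

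If some member has distinct eigenvalues, then $\chi$ has no repeated factor, so it divides $g$. If some member is invertible, then $z$ does not divide $\chi$, so $z$ times the product of the distinct factors of $\chi$ divides $g$. Both remaining claims now follow because $g(\cdot,X)$ has simple roots. □

## 3. Cross-sections of the discriminant

For $\mu\in\Omega(X)$, let $P_\mu$ be the spectral projector of $X$, taken to be zero if $\mu$ is not an eigenvalue, and let $m_\mu$ be its rank. Define
$$G_0=0,\qquad G_\mu=\frac{P_\mu-P_{-\mu}}{m_\mu+m_{-\mu}}\quad(\mu\neq0).$$
Each denominator lies between $1$ and $n$. The following lemma is our main tool.

LEMMA 3.1 (eigenvalue velocities) Let $X,E\in\mathcal T$ and $\eta>0$, and suppose that $X+\zeta E$ is generic for all complex $\zeta$ with $|\zeta|<\eta$. Then
$$|\operatorname{tr}((G_\mu-G_\nu)E)|\leqslant\frac{48n^2}{\eta}\,|\mu-\nu|\qquad\text{for all }\mu,\nu\in\Omega(X).$$

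*Proof.* The roots of $g(\cdot,X+\zeta E)$ are simple throughout the disc, so they are holomorphic functions of $\zeta$ that never meet. Write $\mu(\zeta)$ for the branch starting at $\mu$. The branch starting at $0$ is constant, and the branch starting at $-\mu$ is $-\mu(\zeta)$.

For small $\zeta$, the $m_\mu$ eigenvalues of $X+\zeta E$ near $\mu$ all equal $\mu(\zeta)$. Their sum has derivative $\operatorname{tr}(P_\mu E)$ at zero (Kato, 1982, Chapter II). Applying this to $\mu$ and to $-\mu$ gives
$$\mu'(0)=\operatorname{tr}(G_\mu E).\tag{3.1}$$

Now take $\mu\neq\nu$, put $d=6n^2$, and choose a holomorphic logarithm
$$u(\zeta)=\log\big(\mu(\eta\zeta)-\nu(\eta\zeta)\big),\qquad|\zeta|<1.$$
By (3.1) it suffices to prove $|u'(0)|\leqslant8d$. Suppose not. By Bloch's theorem, with the constant of Ahlfors (1938), the image of $u$ contains an open disc of radius $\frac25|u'(0)|$. This radius exceeds $\pi d$. Hence, for all $w$ in some non-empty open set, the image contains the $d+1$ points $w+2\pi\mathrm ij$, for $j=0,\ldots,d$.

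At a preimage of any of these points, the two branches differ by $\mathrm e^w$. So the polynomial $\zeta\mapsto\Psi(\mathrm e^w,X+\eta\zeta E)$ has $d+1$ distinct zeros, and vanishes identically. In particular $\Psi(\mathrm e^w,X)=0$ for an open set of $w$. This is impossible, since $\Psi(\cdot,X)$ is monic. □

DEFINITION 3.2 (separation) A matrix $X$ is *$K$-separated* if it is diagonalizable, $\sum_\mu\|P_\mu\|\leqslant K$, and distinct points of $\Omega(X)$ are at distance at least $1/K$.

Such a matrix has an eigenvector matrix with condition number at most $K$. To see this, take an orthonormal basis of each eigenspace and multiply it by $\|P_\mu\|^{1/2}$. The corresponding block row of the inverse also has norm $\|P_\mu\|^{1/2}$, so the matrix and its inverse both have norm at most $K^{1/2}$.

THEOREM 3.3 (structured shattering) Let $E_1,\ldots,E_N$ be a frame for a symmetry class $\mathcal S$, let $A\in\mathcal S$ and $h>0$, and put
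$$X=A+h\sum_{k=1}^Nt_kE_k,\qquad L=\frac{136n^4}{h},$$
where the $t_k$ are independent and uniform on $\{0,1,\ldots,M-1\}$. With probability at least $1-18n^4/M$, the matrix $X$ is generic, distinct points of $\Omega(X)$ are at distance at least $1/L$, and
$$\sum_\mu\|P_\mu\|\leqslant1+4L\|X\|.$$

*Proof.* A frame spans $\mathcal T$, so $\Psi(0,X)$ is a non-zero polynomial in $t_1,\ldots,t_N$, of degree at most $d=6n^2$. By the Schwartz–Zippel lemma, $X$ fails to be generic with probability at most $d/M$.

Fix $k$ and condition on the other coordinates. The resulting polynomial in $t_k$ either vanishes identically or has at most $d$ complex zeros. Each zero is at distance less than $1/2$ from at most one integer. So the probability that $X$ is generic while $X+\zeta E_k$ is not, for some $|\zeta|<h/2$, is at most $d/M$.

Thus, outside an event of probability at most $(N+1)d/M\leqslant18n^4/M$, Lemma 3.1 applies with $\eta=h/2$ in every direction $E_k$. Assume that it does.

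The polynomial of least degree interpolating an odd function on $\Omega(X)$ is odd. Since $X$ is diagonalizable, each $G_\mu$ is therefore an odd polynomial in $X$, and lies in $\mathcal T$ by (2.1). We may apply (2.2) to $(G_\mu-G_\nu)^*$, obtaining
$$\|G_\mu-G_\nu\|_F\leqslant\sqrt N\,\frac{96n^2}{h}\,|\mu-\nu|\leqslant\frac Ln\,|\mu-\nu|.\tag{3.2}$$

Both conclusions follow from (3.2). First take $\mu\neq\nu$, with $\mu\neq0$. On the non-zero range of $P_\mu+P_{-\mu}$, the eigenvalues of $G_\mu-G_\nu$ have modulus $1/(m_\mu+m_{-\mu})$, or twice that if $\nu=-\mu$. So the left-hand side of (3.2) is at least $1/n$, and $|\mu-\nu|\geqslant1/L$.

Next, for $\mu\neq0$ we have the identity
$$P_\mu=(m_\mu+m_{-\mu})\,\frac{\mu I+X}{2\mu}\,G_\mu .$$
Using (3.2) with $\nu=0$, and $|\mu|\leqslant\|X\|$, we find
$$\|P_\mu\|\leqslant(m_\mu+m_{-\mu})\frac Ln\|X\|.$$
The sum over $\mu\neq0$ is at most $2L\|X\|$. Finally $P_0=I-\sum_{\mu\neq0}P_\mu$ has norm at most $1+2L\|X\|$. □

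COROLLARY 3.4 (structured regularization) Let $A$ lie in a symmetry class, with $\|A\|\leqslant1$, and let $0<\delta\leqslant1$. Then the class contains a $(5\cdot10^4n^9/\delta)$-separated matrix within distance $\delta$ of $A$.

*Proof.* Apply Theorem 3.3 with an orthonormal basis, $M=19n^4$ and $h=\delta/(2nM)$. Then $\|X-A\|\leqslant\sqrt NMh\leqslant\delta$, so $\|X\|\leqslant2$, and $L=5168n^9/\delta$. □

We have not tried to reduce the power of $n$, which is much larger than in the unstructured results. The power of $\delta$, however, is best possible. For the gap, take $A=0$. For the projectors, let $n=2m$, let $Z$ be the upper shift matrix of order $m$, and consider the real Hamiltonian matrix
$$A=\begin{bmatrix}Z&e_me_m^T\\0&-Z^T\end{bmatrix}.$$
It satisfies $\|A\|=\|A^{n-1}\|=1$ and $A^n=0$. If $X$ is diagonalizable and $\|X-A\|\leqslant\delta\leqslant1/(4n)$, then $\|X^n\|\leqslant2n\delta$ and $\|X^{n-1}\|\geqslant1/2$. Expanding $X^{n-1}=\sum\mu^{n-1}P_\mu$ gives
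$$\sum_\mu\|P_\mu\|\geqslant\tfrac12(2n\delta)^{-1+1/n}.$$
So no exponent smaller than one serves for all $n$.

## 4. Computing the eigendecomposition

By a *solver* we mean any procedure that, given a matrix $X$ and $\tau>0$, returns an invertible $V$ and a diagonal $D=\operatorname{diag}(d_j)$ with
$$\|X-VDV^{-1}\|\leqslant\tau.\tag{4.1}$$
It need not respect any structure. The input to the following algorithm is a matrix $A$ in an explicit class $\mathcal S$, with $\|A\|\leqslant1$, together with numbers $\delta,p\in(0,1)$.

ALGORITHM 4.1 (perturb, solve and round)

1. *Initialize:* Let $M$ be the least power of two with $M\geqslant18n^4/p$, and $h$ the greatest power of two with $4nMh\leqslant\delta$. Put $K=1100n^4/h$ and $\tau=1/(40K^5)$.
2. *Perturb:* Truncate each real coordinate of $A$ towards zero to a multiple of $h$, giving $A_0$. Form $X=A_0+h\sum t_kE_k$ as in Theorem 3.3, using the standard frame.
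3. *Solve:* Find $V$ and $D$ satisfying (4.1).
4. *Round:* Sort the $2n+1$ numbers $0$, $|\operatorname{Re}d_j|$, $|\operatorname{Im}d_j|$. Split the list into groups, cutting between neighbours that differ by more than $3K\tau$ and never between neighbours that differ by at most $2K\tau$. Replace each number by the least member of its group, and restore the signs. This turns each $d_j$ into a number $\lambda_j$. Return $V$ and $\Lambda=\operatorname{diag}(\lambda_j)$.

Truncation commutes with signed permutations of the coordinates, so $A_0\in\mathcal S$. The addition in Step 2 is exact in fixed-point arithmetic, so $X\in\mathcal S$ too. In Step 4 either decision is allowed between the two thresholds, so the differences need only be computed approximately.

The purpose of Step 4 is to make the change in the eigenvalues a real odd function of $X$.

LEMMA 4.2 (symmetric rounding) Let $X$ be any $K$-separated matrix, with $K\geqslant n$. Suppose (4.1) holds with $\tau\leqslant1/(40K^5)$, and let $\Lambda$ be given by Step 4. Then there are a real odd polynomial $f$ and a matrix $F$ such that
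$$f(X)(I+F)V=(I+F)V\Lambda,\qquad\|f(X)-X\|\leqslant10nK^2\tau,\qquad\|F\|\leqslant4K^4\tau.$$
The matrices $X$ and $f(X)$ have the same spectral projectors.

*Proof.* The spectral decomposition gives
$$\|(zI-X)^{-1}\|\leqslant\frac{K}{\operatorname{dist}(z,\operatorname{spec}X)}.$$
Hence each $d_j$ lies within $K\tau$ of an eigenvalue $\mu_j$ of $X$, which is unique by separation.

On the circle of radius $1/(2K)$ about an eigenvalue $\mu$, the resolvents of $X$ and $VDV^{-1}$ have norms at most $2K^2$ and $4K^2$. Let $\widetilde P_\mu$ be the spectral projector of $VDV^{-1}$ for the interior of this circle. Integrating the resolvent identity gives
$$\|\widetilde P_\mu-P_\mu\|\leqslant4K^3\tau<1.$$
In particular, every eigenvalue of $X$ occurs among the $\mu_j$. Define
$$F=\sum_\mu P_\mu(\widetilde P_\mu-P_\mu),\qquad\text{so that}\qquad I+F=\sum_\mu P_\mu\widetilde P_\mu .$$
Then $\|F\|\leqslant4K^4\tau<1$. For the $j$th column $v_j$ of $V$, the vector $(I+F)v_j=P_{\mu_j}v_j$ is an eigenvector of $X$ for $\mu_j$.

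Let $R$ consist of zero and all the numbers $\pm\operatorname{Re}\mu_j$ and $\pm\operatorname{Im}\mu_j$. For $a\in R$, at least one entry of the sorted list lies within $K\tau$ of $|a|$, and all such entries belong to one group. Define $\rho(a)$ to be $\operatorname{sign}(a)$ times the least member of that group. Then $\rho$ is odd, and we claim that
$$\lambda_j=\rho(\operatorname{Re}\mu_j)+\mathrm i\rho(\operatorname{Im}\mu_j).$$
Indeed, if $|\operatorname{Re}d_j|$ is in the group of zero, both real parts vanish. Otherwise $|\operatorname{Re}d_j|>2K\tau$, so $\operatorname{Re}d_j$ and $\operatorname{Re}\mu_j$ have the same sign, and the real parts again agree. The imaginary parts are treated identically.

Let $f$ be the polynomial of least degree with $f(a+\mathrm ib)=\rho(a)+\mathrm i\rho(b)$ for all $a,b\in R$. These data commute with negation and conjugation, so by uniqueness $f$ is real and odd. Since $f(\mu_j)=\lambda_j$, the required equation holds.

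Each group has diameter at most $6nK\tau$, so $|f(\mu_j)-\mu_j|\leqslant10nK\tau$. Summing against the projectors bounds $\|f(X)-X\|$. Finally $20nK\tau<1/K$, so $f$ is injective on the spectrum, and the projectors are unchanged. □

THEOREM 4.3 (strong backward stability) Let $\mathcal S$ be an explicit symmetry class, and let $A\in\mathcal S$ with $\|A\|\leqslant1$. With probability at least $1-p$ in Step 2, and for any output of the solver satisfying (4.1), Algorithm 4.1 returns $V$ and $\Lambda$ such that
$$(A+E)(I+F)V=(I+F)V\Lambda$$
for some matrices $E$ and $F$ with
$$E\in\mathcal S,\qquad\|E\|\leqslant\delta,\qquad\|F\|\leqslant\frac1{10K}\leqslant\delta.$$
The norms of the spectral projectors of $A+E$ sum to at most $K=\mathrm O(n^9/(p\delta))$. If some member of $\mathcal S$ has $n$ distinct eigenvalues, then so does $A+E$.

*Proof.* Step 2 changes each real coordinate by less than $Mh$. Hence $\|X-A\|\leqslant\sqrt2nMh\leqslant\delta/2$, and $\|X\|\leqslant2$. Since $1+8L\leqslant K$, Theorem 3.3 shows that $X$ is generic and $K$-separated with probability at least $1-p$.

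Take $f$ and $F$ from Lemma 4.2, and put $E=f(X)-A$. Then $E\in\mathcal S$ by (2.1), and
$$\|E\|\leqslant\frac\delta2+\frac n{4K^3}\leqslant\delta.$$
The remaining assertions follow from Lemmas 4.2 and 2.3. □

Thus an unstructured solver delivering $5\log_2(1/\delta)+\mathrm O(\log(n/p))$ bits of backward accuracy yields a structured backward error $\delta$. The other steps draw $\mathrm O(n^2)$ random integers and use $\mathrm O(n^2)$ arithmetic operations.

For a complexity bound, let $T(n)$ denote the cost of numerically stable matrix multiplication. One may take $T(n)=\mathrm O(n^{\omega'})$ for any $\omega'$ exceeding the exponent of matrix multiplication (see Demmel *et al.*, 2007). The main theorem of Banks *et al.* (2023) provides a randomized solver for matrices of norm at most one. With probability $1-\mathrm O(1/n)$ it achieves (4.1), with $\|V\|\|V^{-1}\|=\mathrm O(n^{5/2}/\tau)$. It uses $\mathrm O(T(n)\log^2(n/\tau))$ floating-point operations with $\mathrm O(\log^4(n/\tau)\log n)$ bits of precision. Applying it to $X/2$ with tolerance $\tau/2$, and taking $p=1/n$, we obtain the following result.

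COROLLARY 4.4 (complexity) For every matrix of norm at most one in an explicit symmetry class, the decomposition in Theorem 4.3 can be computed with probability $1-\mathrm O(1/n)$, using
$$\mathrm O\big(T(n)\log^2(n/\delta)\big)$$
floating-point operations with $\mathrm O(\log^4(n/\delta)\log n)$ bits of precision. The matrix $V$ has condition number $(n/\delta)^{\mathrm O(1)}$.

## 5. Structured pencils

Level-set methods for descriptor systems lead to pencils rather than matrices. Fix the field $\mathbf R$ or $\mathbf C$, and let $\star$ denote either the transpose or the conjugate transpose. We consider pencils $C-\lambda B$ over this field satisfying
$$B^\star=\beta B,\qquad C^\star=\gamma C,\qquad\beta,\gamma\in\{1,-1\}.\tag{5.1}$$
Each condition defines an explicit class.

THEOREM 5.1 (pencils) Suppose (5.1) holds, $\|B\|,\|C\|\leqslant1$, and the class of $B$ contains an invertible matrix. With the cost and probability in Corollary 4.4, one can compute an invertible $V$ and a diagonal $\Lambda$ such that
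$$\widehat C(I+F)V=\widehat B(I+F)V\Lambda,\qquad\|F\|\leqslant\delta.$$
Here $\widehat B$ and $\widehat C$ are matrices over the same field that satisfy (5.1) and lie within $\delta$ of $B$ and $C$, and $\widehat B$ is invertible.

*Proof.* Apply Steps 1 and 2 independently to $B$ and $C$, with $p=1/n$, obtaining $\widehat B$ and $C_1$. With probability at least $1-p$, the matrix $\widehat B$ is generic and $K$-separated. It is then invertible by Lemma 2.3. Since $0\in\Omega(\widehat B)$, separation gives $\|\widehat B^{-1}\|\leqslant K^2$.

Write the polar decomposition as $\widehat B=UR^2$, with $R$ positive definite. The symmetry of $\widehat B$ reads
$$(R^\star)^2U^\star=(UR^2U^*)(\beta U).$$
Uniqueness of the polar decomposition gives $U^\star=\beta U$ and $R^\star=URU^*$, so $\widehat B=R^\star UR$. Hence the complex-linear map
$$\Phi(Y)=R\widehat B^{-1}YR^{-1}=U^*(R^{-1})^\star YR^{-1}$$
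takes the class of $C$ onto the symmetry class of matrices $Z$ over the given field with $U^*Z^\star U=\beta\gamma Z$.

Since $\|R\|^2\leqslant2$, the bijection induced by $\Phi$ between the complex spans has all its singular values at least $1/2$, and so does its adjoint. If $E_k$ is the standard frame for the class of $C$, it follows that $2\Phi(E_k)$ is a frame for the image class. Theorem 3.3 therefore applies to $\Phi(C_1)$, with $h/2$ in place of $h$.

We have $\|\Phi(C_1)\|\leqslant2K^2$ and $\|R\|\|R^{-1}\|\leqslant\sqrt2K$. So, with conditional probability at least $1-p$, the matrix
$$X=\widehat B^{-1}C_1=R^{-1}\Phi(C_1)R$$
is $K'$-separated, where $K'=5K^4$. The matrices $U$ and $R$ are needed only for this analysis.

Put $\tau'=1/(40K'^5)$ and compute $X$ to accuracy $\tau'/2$. Logarithmically stable inversion does this in $\mathrm O(T(n))$ operations with $\mathrm O(\log n\log K)$ bits (Demmel *et al.*, 2007). After scaling by a power of two, call the solver to obtain a further error of at most $\tau'/2$. Then perform Step 4 with $K'$ and $\tau'$.

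Take $f$ and $F$ from Lemma 4.2, and put $\widehat C=\widehat Bf(X)$. This is a real linear combination of the matrices $C_1(\widehat B^{-1}C_1)^{2j}$, each of which lies in the class of $C$. Moreover
$$\|\widehat C-C_1\|\leqslant2\|f(X)-X\|\leqslant\delta/2.$$
Multiplying the equation in Lemma 4.2 by $\widehat B$ completes the proof. □

The theorem covers Hermitian and symmetric pencils without any definiteness assumption. It covers even and odd pencils after exchanging the coefficients if necessary. It covers palindromic pencils through the identity
$$Z+\lambda Z^\star=(1+\lambda)\frac{Z+Z^\star}2+(1-\lambda)\frac{Z-Z^\star}2.$$
The only pencils (5.1) left out have two skew-symmetric coefficients of odd order, and these are always singular.

## 6. Hamiltonian matrices and the criss-cross method

Now let $n=2m$. The real and complex Hamiltonian classes contain matrices with distinct eigenvalues, so the matrix $\widehat H$ underlying a successful run of Algorithm 4.1 has simple spectrum.

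We first consider the decomposition of Paige & Van Loan (1981). It need not exist for a general Hamiltonian matrix, and we treat only the class arising in linear-quadratic control. We assume nothing about stabilizability, detectability or the distance of the spectrum from the imaginary axis.

COROLLARY 6.1 (Hamiltonian Schur form) Suppose
$$H=\begin{bmatrix}A&-G\\-Q&-A^*\end{bmatrix},\qquad\|H\|\leqslant1,$$
with $G$ and $Q$ positive semidefinite. With the cost and probability in Corollary 4.4, one can compute to within $\delta$ a unitary symplectic matrix $U$ and the matrix
$$U^*\widehat HU=\begin{bmatrix}T_1&T_2\\0&-T_1^*\end{bmatrix},$$
for some Hamiltonian $\widehat H$ with $\|\widehat H-H\|\leqslant\delta$. Here $T_1$ is upper triangular and $T_2$ is Hermitian. If $H$ is real, all the matrices can instead be taken real, with $T_1$ quasi-triangular.

*Proof.* Let $\Pi=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$ and $H_1=H-\frac\delta2\Pi$, which is Hamiltonian. For real $y$, the Hermitian part of $\Pi(H_1-\mathrm iyI)$ is at most $-\frac\delta2I$. So no matrix within $\delta/4$ of $H_1$ has an imaginary eigenvalue. Apply the algorithm to $H_1/2$ with tolerance $\delta/8$, and rescale to obtain $\widehat H$. By the symmetry of its spectrum, $\widehat H$ has exactly $m$ eigenvalues in the open left half-plane.

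Normalize the columns of $V$, and let $Z$ consist of the $m$ corresponding columns of $(I+F)V$. In the real case, use instead the real and imaginary parts of one eigenvector from each conjugate pair. For a real eigenvalue, use whichever part is larger in the computed column. Applying the spectral projectors to a linear combination of these columns shows that $\sigma_{\min}(Z)\geqslant1/(2K)$.

Eigenvectors $z,z'$ for eigenvalues $\mu,\mu'$ satisfy $(\mu+\bar\mu')z'^*Jz=0$, so $Z^*JZ=0$. If $Z=WR$ is a thin QR factorization, then $U=[W\;\;J^*W]$ is unitary and symplectic. The matrix $U^*\widehat HU$ is Hamiltonian, and its leading block is similar through $R$ to a diagonal matrix (block diagonal in the real case). It therefore has the stated form.

We know $Z$ to within $\mathrm O(\sqrt nK^4\tau)$. The factor $W$ has sensitivity $\mathrm O(1/\sigma_{\min}(Z))$ in the Frobenius norm (Sun, 1991), and QR factorization can be performed stably in $\mathrm O(T(n))$ operations (Demmel *et al.*, 2007). Reducing $\tau$ to a suitable fixed power of $1/K$, as Lemma 4.2 permits, gives the required accuracy at the same order of cost. □

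We return finally to pseudospectra. For an $m$-by-$m$ matrix $A$, put
$$\sigma(x,y)=\sigma_{\min}(A-(x+\mathrm iy)I).$$
The pseudospectral abscissa $\alpha_\epsilon$ is the largest $x$ for which $\sigma(x,y)\leqslant\epsilon$ for some real $y$. To search the vertical line at $x$ at level $\ell$, Burke *et al.* (2003) use the Hamiltonian matrix
$$H=\begin{bmatrix}xI-A^*&\ell I\\-\ell I&A-xI\end{bmatrix}.$$
Suppose a successful run of Algorithm 4.1, after scaling, gives $\|\widehat H-H\|\leqslant\delta$. Let $\mathrm iy_j$ be the returned eigenvalues whose real part is exactly zero, and let $v_j$ be the corresponding columns of $V$, normalized. Define
$$s_j=\operatorname{sign}(-\mathrm i\,v_j^*Jv_j),\qquad\mathcal I=\operatorname{closure}\Big\{y\in\mathbf R:\sum_{y_j<y}s_j<0\Big\}.$$
This is a finite union of intervals, obtained without any singular value computation.

THEOREM 6.2 (computed cross-sections) For such a run,
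$$\{y:\sigma(x,y)<\ell-\delta\}\subset\mathcal I\subset\{y:\sigma(x,y)\leqslant\ell+\delta\}.$$

*Proof.* The Hermitian matrix
$$J(H-\mathrm iyI)=\begin{bmatrix}-\ell I&A-(x+\mathrm iy)I\\(A-(x+\mathrm iy)I)^*&-\ell I\end{bmatrix}$$
has $m$th largest eigenvalue $\sigma(x,y)-\ell$. Because $\widehat H$ is Hamiltonian, $J(\widehat H-\mathrm iyI)$ is also Hermitian. By Weyl's inequality its $m$th largest eigenvalue $\theta(y)$ satisfies
$$|\theta(y)-\sigma(x,y)+\ell|\leqslant\delta\qquad\text{for all real }y.$$

This second matrix is singular exactly at the points $y_j$, with kernel spanned by $\hat v_j=(I+F)v_j$. The vector $J\hat v_j$ is a left eigenvector of $\widehat H$ for $\mathrm iy_j$, so the bound on the spectral projectors gives
$$|\hat v_j^*J\hat v_j|\geqslant\|\hat v_j\|^2/K\geqslant0.81/K.$$
Since $\|F\|\leqslant1/(10K)$, replacing $\hat v_j$ by $v_j$ changes this quadratic form by at most $0.21/K$. Hence one eigenvalue of $J(\widehat H-\mathrm iyI)$ crosses zero at $y_j$, with non-zero derivative of sign $s_j$. (These signs form the classical sign characteristic: see Gohberg *et al.*, 2005.)

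For large negative $y$ there are $m$ positive eigenvalues. Away from the $y_j$ there are therefore $m+\sum_{y_j<y}s_j$, and $\theta(y)<0$ exactly when the sum is negative. By continuity, $\{\theta<0\}\subset\mathcal I\subset\{\theta\leqslant0\}$, and the result follows. □

Replacing $A$ by $\mathrm iA$ gives the same guarantee on horizontal lines. Burke *et al.* (2003, Section 6) show how a missed double eigenvalue can stop their iteration at a non-optimal point. With Theorem 6.2, using two slightly different levels rules this out.

COROLLARY 6.3 (criss-cross in finite precision) Let $0<\delta\leqslant\epsilon/6$, and let $x^1$ be the spectral abscissa of a matrix within $\delta$ of $A$. Given $x^r$, search the vertical line at level $\epsilon-3\delta$, and stop if the result is empty. Otherwise search horizontally at level $\epsilon$ through the midpoints of the intervals found, and let $x^{r+1}$ be the largest endpoint returned. If all the searches are successful, the iteration stops, and its final iterate satisfies
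$$\alpha_{\epsilon-5\delta}\leqslant x^r\leqslant\alpha_{\epsilon+\delta}.$$

*Proof.* At each midpoint $\sigma\leqslant\epsilon-2\delta$. Since $\sigma$ is 1-Lipschitz, Theorem 6.2 gives $x^{r+1}\geqslant x^r+\delta$. It also shows that no iterate exceeds $\alpha_{\epsilon+\delta}$. So the iteration stops, and then $\sigma\geqslant\epsilon-4\delta$ on the whole final vertical line.

Suppose $x^r<\alpha_{\epsilon-5\delta}$. On the ball of radius $\epsilon-5\delta\geqslant\delta$ about $A$, the spectral abscissa is continuous and takes the values $x^1$ and $\alpha_{\epsilon-5\delta}$. Hence some matrix in the ball has an eigenvalue with real part $x^r$. At that point $\sigma\leqslant\epsilon-5\delta$, a contradiction. □
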